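\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Vor}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Dispersion of Lattice Decoding and the Structure of Nearly Optimal Finite Constellations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite constellation is cut out of a translated $n$-dimensional lattice, sent over the Gaussian channel, and decoded to the closest point of the whole translated lattice, with no scaling at the receiver. We find the dispersion of this scheme, optimized over all lattices and constellations, at every fixed signal-to-noise ratio $S$ and error probability $\eps\in(0,1)$, under a peak or an average power constraint. For $S\le e$ the logarithm of the largest constellation size is $\frac{nS}{2e}-\sqrt{\frac{nS}{2e}}Q^{-1}(\eps)+o(\sqrt n)$. For $S>e$ it is $\frac n2\log S-\sqrt{\frac n2}Q^{-1}(\eps)+O(1)$. The dispersion therefore equals $\frac12$, the value found by Ingber, Zamir and Feder for infinite constellations, exactly when $S\ge e$. The converse for $S\le e$ depends on the total energy and not on the dimension, and it extends to moderate deviations. It rests on a structure theorem: after a negligible amount of side information is revealed, a nearly optimal constellation is nearly white on a subspace of dimension about $nS/e$ and has almost no energy outside it. As a consequence, for $S<e$, every constellation within $O(\sqrt n)$ nats of the optimum has a fraction $e^{-o(n)}$ of its points in one affine subspace of dimension at most $nS/e+o(n)$.
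\end{abstract}

\section{Introduction}

A lattice code for the additive white Gaussian noise (AWGN) channel consists of points of a translated lattice that meet a power constraint. The simplest receiver ignores the constraint and returns the closest point of the entire translated lattice. We call this \emph{lattice decoding}. Its error probability depends on the infinite lattice alone, which links it to Poltyrev's channel without restrictions \cite{Poltyrev}. In that setting a constellation is measured by its density $\gamma$. Ingber, Zamir and Feder \cite{IZF} showed that, for unit noise variance and error probability $\eps$, the largest density satisfies
\begin{equation}\label{eq:IZF}
\log\gamma=-\frac n2\log(2\pi e)-\sqrt{\frac n2}\,Q^{-1}(\eps)+\frac12\log n+O(1),
\end{equation}
and that lattices attain it. They named finite constellations as a direction for further work.

One direction of that extension is immediate. Multiplying the density \eqref{eq:IZF} by the volume of a ball gives a finite constellation. If only $k$ of the $n$ dimensions are used, at signal-to-noise ratio (SNR) $S$, its size $M$ satisfies
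\begin{equation}\label{eq:sharing}
\log M\ge\frac k2\log\frac{nS}{k}-\sqrt{\frac k2}\,Q^{-1}(\eps)+O(1).
\end{equation}
With $k=n$ this is the rate $\frac12\log S$ of de Buda \cite{deBuda} and Loeliger \cite{Loeliger}. The first term is largest at $k=\min\{n,nS/e\}$.

The converse does not follow from \eqref{eq:IZF}. Density describes very large regions, and a ball of radius $\sqrt{nS}$ may contain exponentially more points than its volume suggests. The excess may come from one dense sublattice, from many of them, or from no visible subspace at all. In this paper we show that none of these possibilities improves on the best choice of $k$ in \eqref{eq:sharing}, even in the term of order $\sqrt n$. The results are as follows.

\subsection{Asymptotic Analysis: Fixed Error Probability}
For fixed $S>0$ and $\eps\in(0,1)$, the largest size under lattice decoding satisfies
\[
\log M=nC_L(S)-\sqrt{nV_L(S)}\,Q^{-1}(\eps)+o(\sqrt n),
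\]
where
\begin{equation}\label{eq:CV}
C_L(S)=\begin{cases}\frac{S}{2e},&S\le e,\\ \frac12\log S,&S>e,\end{cases}
\qquad
V_L(S)=\begin{cases}\frac{S}{2e},&S\le e,\\ \frac12,&S>e.\end{cases}
\end{equation}
For $S>e$ the remainder is $O(1)$ (Theorem~\ref{thm:disp}). Most of the paper is devoted to $S\le e$, where the dimension that governs the dispersion is not given in advance and has to be extracted from the constellation.

\subsection{The Structure of Nearly Optimal Constellations}
Let $S\le e$, and consider constellations within $O(\sqrt n)$ nats of the optimum. We show that a codeword can be assigned a subspace of dimension $nS/e+O(\sqrt n)$ that carries all but $o(n)$ of its energy on average, in such a way that the subspace reveals only $O(n^{1/4})$ nats about the codeword (Theorem~\ref{thm:structure}, applied after a harmless reduction to centered, peak-limited constellations). The cost is below $\sqrt n$, so we can condition on the subspace without affecting the dispersion. We also deduce that a fraction $e^{-o(n)}$ of the codewords lie exactly in an affine subspace of dimension at most $nS/e+o(n)$ (Corollary~\ref{cor:affine}). In this sense, leaving dimensions unused is necessary when $S<e$.

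\subsection{Bounds That Do Not Depend on the Dimension}
The low-SNR converse involves only the energy, and it is uniform in $\eps$ as long as $|Q^{-1}(\eps)|$ is small compared with the square root of the energy (Theorem~\ref{thm:energy}). It follows that for fixed $\eps$ and unlimited dimension, the least energy needed to send one of $M$ messages with lattice decoding is
\begin{equation}\label{eq:minenergy}
2e\left(\log M+\sqrt{\log M}\,Q^{-1}(\eps)\right)+o\bigl(\sqrt{\log M}\bigr)
\end{equation}
times the noise variance. For unrestricted codes and decoders the corresponding terms are $2\log M+2\sqrt{2\log M}\,Q^{-1}(\eps)$ \cite{PPVenergy}.

\bigskip
Sections~\ref{sec:defs} and~\ref{sec:prev} contain the definitions and earlier results. Section~\ref{sec:bounds} derives bounds that hold for every lattice, and Section~\ref{sec:structure} studies when they are nearly tight. The asymptotic results are proved in Section~\ref{sec:asym}, and Section~\ref{sec:summary} lists what remains open.

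\section{Definitions}\label{sec:defs}

\subsection{Notation}
Logarithms are natural and the channel noise has variance $1$ per dimension. $G$ denotes a standard Gaussian vector, $\phi_t$ is the density of $N(0,tI)$, $Q$ is the standard Gaussian tail function, and $\Phi=1-Q$. The volume of the unit ball in $\R^n$ is $V_n$. For matrices, $\ip{A}{B}=\tr A^TB$, $\|A\|$ is the Frobenius norm and $\|A\|_1$ is the trace norm. We write $D(Y\|G)$ for the relative entropy between the laws of $Y$ and $G$. The letter $C$ denotes a constant that may change from line to line. Constants, including those in $O(\cdot)$, are absolute unless stated otherwise.

Let $\Lambda\subset\R^n$ be a lattice of full rank, with density $\gamma$ and Voronoi cell $\Vor$. Its error probability is $P_e(\Lambda)\triangleq\Pr\{G\notin\Vor\}$. No fundamental domain has larger standard Gaussian measure than $\Vor$. We define
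\[
\Theta(s)\triangleq\sum_{\lambda\in\Lambda}e^{-\|\lambda\|^2/2s},\qquad
p_t(x)\triangleq\sum_{\lambda\in\Lambda}\phi_t(x+\lambda),
\]
\[
\psi_t(x)\triangleq\log\frac{p_t(x)}{\phi_t(x)}=\log\sum_{\lambda\in\Lambda}\exp\frac{\ip{\lambda}{x}-\|\lambda\|^2/2}{t}.
\]
Thus $p_t$ is the density on $\Vor$ of Gaussian noise reduced modulo $\Lambda$.

\subsection{Finite Constellations}
\begin{defn}
An \emph{$(n,E,\eps)$ constellation} is a finite subset of a translate $\Lambda+u$ of a lattice $\Lambda\subset\R^n$ with $P_e(\Lambda)\le\eps$, whose points have average squared norm at most $E$. The largest size of such a constellation is $M^*(n,E,\eps)$. The SNR is $S=E/n$.
\end{defn}

Every decoder output other than the transmitted point counts as an error, so all codewords have error probability $P_e(\Lambda)$. In our constructions every codeword has squared norm at most $E$. The results therefore hold under a peak constraint as well.

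\section{Previous Results}\label{sec:prev}

\subsection{Achievability}
Besides the lattices that attain \eqref{eq:IZF}, we use the following bound.

\begin{theorem}[Typicality bound \cite{IZF}]\label{thm:typ}
For $k\ge2$ and $\gamma,r>0$ there is a lattice in $\R^k$ with density $\gamma$ and error probability at most $\gamma V_kr^k+\Pr\{\|G\|>r\}$.
\end{theorem}

Averaging over translates shows that some translate of a lattice in $\R^k$ has at least $\gamma V_kE^{k/2}$ points of squared norm at most $E$ \cite{Loeliger}. A lattice can be \emph{padded} to any larger dimension, at an arbitrarily small cost in error probability, by taking its direct sum with a very sparse cubic lattice. Together with \eqref{eq:IZF}, these facts give \eqref{eq:sharing}.

Loeliger conjectured that lattice decoding cannot exceed the rate $\frac12\log S$; see \cite{LDA} for the history. Erez and Zamir \cite{EZ} reached $\frac12\log(1+S)$ by scaling the channel output before decoding, and later schemes \cite{LDA,LB,CDL} also scale the output. Such receivers are outside the scope of this paper. We know of no published converse specific to the unscaled decoder.

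\subsection{Upper Bounds on the Number of Lattice Points}
Chung, Dadush, Liu and Peikert \cite[Lemma 3.4]{CDLP} proved that $\Theta(1)\le1/(1-P_e(\Lambda))$. This limits the rate to $S/2$, which is no stronger than Shannon's bound. A bound of a different kind is the following.

\begin{theorem}[Reverse Minkowski theorem \cite{RS}]\label{thm:RM}
If every sublattice of a lattice $\Gamma\subset\R^n$ has determinant at least $1$, then $\sum_{y\in\Gamma}e^{-\pi t^2\|y\|^2}\le\frac32$ for $t=10(\log n+2)$.
\end{theorem}

The order of $t$ was recently improved to $\sqrt{\log n}$, which is optimal \cite{LRR}. Since $t$ must grow, this theorem does not by itself identify a rate. We use it only in Corollary~\ref{cor:affine}.

\subsection{Standard Tools}
We use the Gibbs and Donsker--Varadhan inequalities
\begin{equation}\label{eq:var}
\log\sum_\lambda e^{f(\lambda)}\ge H(X)+\EE f(X),\qquad
\log\EE e^{f(G)}\ge\EE f(Y)-D(Y\|G).
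\end{equation}

Let $X$ be bounded and independent of $G$. Put $Y_\rho=\sqrt\rho X+G$, $f_\rho=\EE[X|Y_\rho]$ and $K_\rho=\mathrm{Cov}(X|Y_\rho)$. As a function of $Y_\rho$, the vector $f_\rho$ has Jacobian $\sqrt\rho K_\rho$. The I-MMSE relations \cite{GSV,PP} give $I(X;Y_\rho)\le\frac\rho2\EE\|X\|^2$ and
\begin{equation}\label{eq:immse}
D(Y_1\|G)=\frac12\int_0^1\EE\|f_\rho\|^2d\rho,\qquad
\frac{d}{d\rho}\EE\|f_\rho\|^2=\EE\|K_\rho\|^2 .
\end{equation}
When $N(0,\tau I)$ noise is added, differential entropy grows in $\tau$ at half the Fisher information, and relative entropy decreases at half the relative Fisher information (de Bruijn's identities; see \cite{GSV,Verdu}).

Finally, define the quantile $\kappa_k(a)$ by $\Pr\{\chi_k^2\le\kappa_k(a)\}=\Phi(a)$. By the Koml\'os--Major--Tusn\'ady quantile inequality (see \cite{MZ}), there is an absolute $c_0>0$ such that
\begin{equation}\label{eq:quantile}
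\kappa_k(a)=k+\sqrt{2k}\,a+O(1+a^2)\qquad\text{for }|a|\le c_0\sqrt k .
\end{equation}

\section{Bounds for Finite Dimensional Lattices}\label{sec:bounds}

In this section we bound the theta series in terms of the error probability. The bounds give the first-order term $C_L$ and are the starting point of the structure theorem.

\subsection{Comparing R\'enyi Entropies}
Let $h_q(p_t)=\frac1{1-q}\log\int_\Vor p_t^q$ be the R\'enyi entropy, with the Shannon entropy at $q=1$. Let
\[
c(q)\triangleq q^{1/(q-1)},\qquad c(1)\triangleq e,\qquad b(q)\triangleq q\,c(q).
\]
For $-\frac12\le\rho\le1$ we have
\begin{equation}\label{eq:cexp}
c(1+\rho)=e\left(1-\rho/2+O(\rho^2)\right).
\end{equation}
For $s>0$ put $t=s/c(q)$ and
\[
F_s(q)\triangleq\frac n2\log(2\pi s)-h_q(p_t).
\]
Since $\phi_t^q=(2\pi s)^{n(1-q)/2}\phi_{t/q}$ and $\int_\Vor p_t^q=\int_{\R^n}\phi_tp_t^{q-1}$,
\begin{equation}\label{eq:Frep}
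F_s(q)=\frac1{q-1}\log\EE\exp\left\{(q-1)\,\psi_t\bigl(\sqrt{t/q}\,G\bigr)\right\}\qquad(q\ne1).
\end{equation}
At $q=2$ this gives $F_s(2)=\log\Theta(s)$. At $q=1$ the definition gives $F_s(1)=\EE\psi_{s/e}(Z)=H(Z\,|\,Z\bmod\Lambda)$ for $Z\sim N(0,\frac seI)$.

\begin{theorem}\label{thm:mono}
For every lattice and every $s>0$, the function $F_s$ is nonincreasing on $(0,2]$.
\end{theorem}

Varying the order along a heat flow is Gross's method \cite{Gross}. The inequality $F_s(2)\le F_s(1)$ has an analogue for binary linear codes on the erasure channel, due to Samorodnitsky \cite{Sam}. For random lattices, the factor $e$ between the two variances is familiar from \cite{LB,DDRT}. The proof needs the following lemma.

\begin{lem}\label{lem:entropy}
Let $0<q\le2$ and $t>0$. Let $\pi_q=p_t^q/\int_\Vor p_t^q$ and $d=qt\int_\Vor\pi_q\|\nabla\log p_t\|^2$. Then
\[
D(\pi_q\|p_t)\le\frac d2\left(\log q-1+\frac1q\right).
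\]
\end{lem}
\begin{IEEEproof} Appendix~\ref{app:entropy}. \end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mono}]
Let $q\ne1$. Direct differentiation gives $\partial_qh_q(p_t)=-D(\pi_q\|p_t)/(q-1)^2$. The heat equation $\partial_tp_t=\frac12\Delta p_t$ and integration by parts on $\R^n/\Lambda$ give $t\,\partial_th_q(p_t)=d/2$. Along the curve $t=s/c(q)$, the derivative of $\log t$ in $q$ is $(\log q-1+1/q)/(q-1)^2$. By Lemma~\ref{lem:entropy} the total derivative of $h_q(p_t)$ is nonnegative. Continuity covers $q=1$.
\end{IEEEproof}

\subsection{The Theta Bound}
\begin{theorem}\label{thm:theta}
For every fundamental domain $\mathcal D$ of $\Lambda$ and every $0<q<1$,
\begin{equation}\label{eq:theta}
\log\Theta(b(q))\le F_{b(q)}(1)\le\frac1{1-q}\log\frac1{\Pr\{G\in\mathcal D\}}.
\end{equation}
Moreover, let $X$ be a finitely supported random point of $\Lambda$, and let $W\sim N(0,\Sigma)$ with $\Sigma$ positive definite. Then for every $t>0$,
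\begin{align}
H(X)&\le\frac{\EE\ip{X}{\Sigma^{-1}X}}{2b(q)}+\frac1{1-q}\log\frac1{\Pr\{W\in\Vor\}},\label{eq:aniso1}\\
H(X)&\le\frac{\EE\ip{X}{\Sigma^{-1}X}}{2e}+\EE\psi_t(W).\label{eq:aniso2}
\end{align}
\end{theorem}
\begin{IEEEproof}
For $s=b(q)$ we have $s/c(q)=q$, and
\[
\int_\Vor p_q^q=\int_{\mathcal D}p_q^q\ge\int_{\mathcal D}\phi_q^q=(2\pi s)^{n(1-q)/2}\Pr\{G\in\mathcal D\}.
\]
So $F_s(q)$ is at most the right side of \eqref{eq:theta}, and Theorem~\ref{thm:mono} gives \eqref{eq:theta}. For \eqref{eq:aniso1}, apply \eqref{eq:theta} to the lattice $\Sigma^{-1/2}\Lambda$ with $\mathcal D=\Sigma^{-1/2}\Vor$, and then use \eqref{eq:var}.

The function $e^{-\psi_t}$ sums to $1$ over each coset of $\Lambda$. Hence $\EE\psi_t(W)\ge H(W\,|\,W\bmod\Lambda)$. This conditional entropy is $F_e(1)$ for the lattice $\Sigma^{-1/2}\Lambda$, so it is at least $\log\Theta(e)$ for that lattice. Now \eqref{eq:var} gives \eqref{eq:aniso2}.
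\end{IEEEproof}

Notes:
\begin{itemize}
\item As $q\to0$, \eqref{eq:theta} becomes the bound of \cite{CDLP}. As $q\to1$, $b(q)$ tends to $e$.
\item The counting bound $\log M\le\log\Theta(s)+nS/2s$ cannot give the dispersion when $S<e$ and $\eps<\frac12$, however well $\Theta$ is known. Indeed, $\Theta(s)\ge\max\{1,\gamma(2\pi s)^{n/2}\}$ by Poisson summation. For a lattice attaining \eqref{eq:IZF}, the bound is therefore at least $nC_L-\sqrt{S/e}\sqrt{nV_L}\,Q^{-1}(\eps)-O(\log n)$ for every $s$. We will instead use \eqref{eq:aniso1} with a matrix $\Sigma$ adapted to the constellation.
\end{itemize}

\section{The Structure of Nearly Optimal Constellations}\label{sec:structure}

In this section the lattice is scaled so that $s=1$. A random lattice point with $\|X\|^2\le k$ then has entropy at most $k/2+F_1(1)$. We show that if $F_1(1)$ is small and this bound is nearly attained, then $k$ is a dimension.

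\begin{theorem}\label{thm:structure}
There are absolute constants $C$ and $\eta\in(0,\frac12)$ with the following property. Let $1\le k\le n$ be an integer and $0<\theta\le1$. Let $\Lambda\subset\R^n$ satisfy $F_1(1)\le\theta k$, and let $X$ be a random point of $\Lambda$ with
\[
\|X\|^2\le k,\qquad H(X)\ge\frac k2-\theta k .
\]
Then there is a random orthogonal projection $P$ of rank $k$, jointly distributed with $X$, such that
\[
I(X;P)\le\theta^{3/2}k,\qquad \EE\left\|\EE[XX^T|P]-P\right\|_1\le C\theta^\eta k .
\]
\end{theorem}

Call a random projection $P$ of rank $k$ \emph{$(\ell,\xi)$-good} if $I(X;P)\le\ell k$ and $\EE\|\EE[XX^T|P]-P\|_1\le\xi k$. Such a projection satisfies
\begin{equation}\label{eq:leak}
\EE\|X-PX\|^2=\EE\ip{\EE[XX^T|P]-P}{I-P}\le\xi k .
\end{equation}

The proof has three parts. We first show that the best estimate of $X$ from a noisy observation is nearly linear in the noise. We then show that the linear map is nearly a projection, and that it can be learned from a very weak observation. Finally we reduce the information cost. Decomposing a measure through a weak Gaussian observation is the idea of stochastic localization \cite{Eldan,AM}.

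The hypotheses of Theorem~\ref{thm:structure} are in force throughout the section. By Theorem~\ref{thm:mono}, $0\le F_1(q)\le\theta k$ for $1\le q\le2$. Hence \eqref{eq:var} and \eqref{eq:Frep} give, for every random vector $Y$ with finite second moment,
\begin{equation}\label{eq:trial}
\EE\psi_t\bigl(Y/\sqrt{b(q)}\bigr)\le\theta k+\frac{D(Y\|G)}{q-1},\qquad 1<q\le2,\quad t=1/c(q).
\end{equation}

\subsection{A Key Lemma}
Let $\mathsf P_0$ be the law of $(L,L+G)$, where $L$ is independent of $G$ and has the discrete Gaussian law $e^{-\|\lambda\|^2/2}/\Theta(1)$ on $\Lambda$.

\begin{lem}\label{lem:tangent}
Let $(L,Y)\in\Lambda\times\R^n$ have finite second moments and relative entropy at most $2\theta k$ with respect to $\mathsf P_0$. Put $\mu=\EE\|L\|^2$. Then
\begin{equation}\label{eq:corr}
|\EE\ip LY-\mu|\le2\sqrt{\theta k\mu},
\end{equation}
and for every $0<\delta\le\frac12$,
\begin{equation}\label{eq:tangent}
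D(Y\|G)\ge\frac{1-\log2}{2}\,\mu-C\left(\delta\mu+\frac{\theta k}{\delta}\right).
\end{equation}
\end{lem}
\begin{IEEEproof}
By the chain rule, the law of $Y$ given $L$ has average relative entropy at most $2\theta k$ with respect to $N(L,I)$. A law with mean $m$ has relative entropy at least $\|m\|^2/2$ with respect to $N(0,I)$. Thus $\EE\|\EE[Y-L|L]\|^2\le4\theta k$, and \eqref{eq:corr} follows by Cauchy--Schwarz.

Write $D=D(Y\|G)$. The density of $\mathsf P_0$ with respect to the product of counting measure and $N(0,I)$ is $\exp(\ip\lambda y-\|\lambda\|^2)/\Theta(1)$. Since $\Theta(1)\ge1$, the hypothesis gives
\[
H(L|Y)\ge D-\EE\ip LY+\mu-2\theta k .
\]
Let $q=2-\delta$ and $c=c(q)$. In \eqref{eq:trial}, bound $\psi_t$ from below by \eqref{eq:var}, using the law of $L$ given $Y$:
\[
H(L|Y)+\sqrt{c/q}\;\EE\ip LY-\frac c2\mu\le\theta k+\frac D{1-\delta}.
\]
Combining the two inequalities,
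\[
\frac{\delta}{1-\delta}D\ge\left(\sqrt{c/q}-\frac c2\right)\mu+\left(\sqrt{c/q}-1\right)(\EE\ip LY-\mu)-3\theta k .
\]
Taylor expansion gives $c/2=1+(\log2-\frac12)\delta+O(\delta^2)$ and $\sqrt{c/q}=1+\frac{\log2}2\delta+O(\delta^2)$. Now \eqref{eq:tangent} follows from \eqref{eq:corr} and $2\sqrt{\theta k\mu}\le\delta\mu+\theta k/\delta$.
\end{IEEEproof}

\subsection{The Posterior Mean Is Nearly Linear}
Let $B$ be a standard Brownian motion in $\R^n$, independent of $X$. For $0<\rho\le1$ let
\[
G_\rho=B_\rho/\sqrt\rho,\quad Y_\rho=\sqrt\rho X+G_\rho,\quad f_\rho=\EE[X|Y_\rho],\quad K_\rho=\mathrm{Cov}(X|Y_\rho),
\]
and write $Y=Y_1$. For $\alpha<\beta$, the variables $X-Y_\beta-Y_\alpha$ form a Markov chain.

\begin{lem}\label{lem:linear}
There is a symmetric matrix $\Pi=\Pi(X)$ such that, with
\[
T_\rho\triangleq\frac{\rho X+\sqrt\rho\,\Pi G_\rho}{1+\rho},\qquad r_\rho^2\triangleq\EE\|f_\rho-T_\rho\|^2,
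\]
we have
\begin{equation}\label{eq:linear}
\int_0^1r_\rho^2\,d\rho\le C\sqrt\theta k,\qquad \EE\|\Pi\|^2=k+O(\sqrt\theta k),
\end{equation}
and
\begin{equation}\label{eq:area}
\int_0^1\EE\|f_\rho\|^2d\rho=(1-\log2)k+O(\sqrt\theta k).
\end{equation}
\end{lem}
\begin{IEEEproof}
\emph{Step 1: a second lattice point.} The relative entropy of $(X,Y)$ with respect to $\mathsf P_0$ equals $\frac12\EE\|X\|^2+\log\Theta(1)-H(X)$. It is at most $2\theta k$. It is also nonnegative, so
\begin{equation}\label{eq:energy}
k-4\theta k\le\EE\|X\|^2\le k .
\end{equation}
Lemma~\ref{lem:tangent} with $\delta=\sqrt\theta/2$, together with \eqref{eq:immse}, gives the lower bound in \eqref{eq:area}.

Given $Y=y$, and independently of everything else, draw $X'\in\Lambda$ from the posterior under $\mathsf P_0$. This posterior is proportional to $e^{-\|\lambda-y/2\|^2}$, so the conditional moments of $X'-y/2$ are periodic in $y$ and bounded. By data processing, $(X',Y)$ also has relative entropy at most $2\theta k$ with respect to $\mathsf P_0$. Apply Lemma~\ref{lem:tangent} to this pair, with $\delta$ a small absolute constant. Since $D(Y\|G)\le k/2$, we get
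\begin{equation}\label{eq:Xprime}
\EE\|X'\|^2\le Ck,\qquad \EE\ip{X'}{Y}=\EE\|X'\|^2+O(\sqrt\theta k).
\end{equation}

\emph{Step 2: reflection.} Let $g(y)=\EE[X'|Y=y]$, so that $\nabla g(y)=\mathrm{Cov}(X'|Y=y)$. For $x\in\Lambda$ the map $\lambda\mapsto x-\lambda$ preserves $\Lambda$, and therefore
\[
g(x+z)+g(x-z)=x\qquad\text{for all }z\in\R^n.
\]
Hence $U\triangleq2g(Y)-X$ satisfies $\EE[U|X]=0$. Gaussian integration by parts gives
\[
\EE\ip{Y-X}{g(Y)}=\EE\|X'\|^2-\EE\|g(Y)\|^2 .
\]
The left side equals $\EE\ip{Y}{X'}-\frac12\EE\|X\|^2$. By \eqref{eq:energy} and \eqref{eq:Xprime}, $\EE\|g(Y)\|^2=k/2+O(\sqrt\theta k)$. Thus
\begin{equation}\label{eq:U}
\EE\|U\|^2=4\EE\|g(Y)\|^2-\EE\|X\|^2=k+O(\sqrt\theta k).
\end{equation}

\emph{Step 3: the two points have nearly the same estimate.} Let $d_\rho=\EE[X'-X|Y_\rho]=\EE[g(Y)|Y_\rho]-f_\rho$. Put $\tau=1/\rho-1$ and $Z=Y_\rho/\sqrt\rho$. Then $Z$ is $Y$ plus $N(0,\tau I)$ noise that is independent of $(X,X',Y)$. Let $R_\tau$ be the gradient, evaluated at $Z$, of the log-likelihood ratio between the law of $Z$ given $X'$ and $N(X',(1+\tau)I)$.

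The gradient of the log-density of $Z$ can be computed by conditioning on $X$ or on $X'$. This gives
\[
\rho\,\EE[X-Z|Z]=\EE[R_\tau+\rho(X'-Z)|Z],
\]
so $\rho d_\rho=-\EE[R_\tau|Z]$. At $\tau=0$ the average relative entropy between the two conditional laws is at most $2\theta k$. By de Bruijn's identity, and since $|d\rho|=\rho^2d\tau$,
\begin{equation}\label{eq:d}
\int_0^1\EE\|d_\rho\|^2d\rho\le\int_0^\infty\EE\|R_\tau\|^2d\tau\le4\theta k .
\end{equation}

\emph{Step 4: comparison.} Given $X$, expand $U$ in Hermite polynomials of $G_1$. The constant term vanishes, so $U=\Pi G_1+U'$, where $\Pi=2\EE[\nabla g(Y)|X]$ and $U'$ contains only degrees at least $2$. Put $v=\EE\|U'\|^2$, so that $\EE\|\Pi\|^2=\EE\|U\|^2-v$. The vectors $G_1$ and $G_\rho$ have correlation $\sqrt\rho$. Hence
\[
\EE[U|X,G_\rho]=\sqrt\rho\,\Pi G_\rho+U'_\rho,\qquad\EE\|U'_\rho\|^2\le\rho^2v,
\]
and $X$, $\Pi G_\rho$ and $U'_\rho$ are mutually orthogonal in $L^2$. Let $\hat T_\rho=T_\rho+U'_\rho/(1+\rho)$. By \eqref{eq:U},
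\[
\EE\|\hat T_\rho\|^2\le\frac{\rho k}{1+\rho}-\frac{\rho(1-\rho)}{(1+\rho)^2}v+C\sqrt\theta k .
\]
Also $\EE[\hat T_\rho|Y_\rho]=\EE[\rho X+U|Y_\rho]/(1+\rho)=f_\rho+2d_\rho/(1+\rho)$. Therefore
\[
\EE\|\hat T_\rho-f_\rho\|^2=\EE\|\hat T_\rho\|^2-\EE\|f_\rho\|^2-\frac4{1+\rho}\EE\ip{d_\rho}{f_\rho}.
\]
Integrate over $\rho$, using \eqref{eq:d}, $\|f_\rho\|^2\le k$ and $\int_0^1\frac\rho{1+\rho}d\rho=1-\log2$:
\[
\int_0^1\EE\|\hat T_\rho-f_\rho\|^2d\rho+\frac v{24}+\int_0^1\EE\|f_\rho\|^2d\rho\le(1-\log2)k+C\sqrt\theta k .
\]
This gives the upper bound in \eqref{eq:area}. By the lower bound in \eqref{eq:area}, the first two terms are $O(\sqrt\theta k)$, and \eqref{eq:linear} follows.
\end{IEEEproof}

\subsection{Finding the Subspace}
\begin{lem}\label{lem:first}
There is a $(\theta^{1/12},C\theta^{1/24})$-good projection.
\end{lem}
\begin{IEEEproof}
We show that, for a small $\alpha$, the matrix $K_\alpha$ is close both to $\Pi$ and to $\Pi^2$.

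Gaussian integration by parts, given $X$, yields
\[
\sqrt\rho\,\EE\ip{K_\rho}{\Pi}=\EE\ip{f_\rho}{\Pi G_\rho}\ge\frac{\sqrt\rho}{1+\rho}\EE\|\Pi\|^2-C\sqrt k\,r_\rho .
\]
Consequently
\[
\EE\left\|K_\rho-\frac\Pi{1+\rho}\right\|^2\le\EE\|K_\rho\|^2-\frac{\EE\|\Pi\|^2}{(1+\rho)^2}+C\sqrt{\frac k\rho}\,r_\rho .
\]
Multiply by $1-\rho$ and integrate over $(0,1)$. By \eqref{eq:immse}, the first term on the right contributes at most $\int_0^1\EE\|f_\rho\|^2d\rho$. The second contributes $-(1-\log2)\EE\|\Pi\|^2$. By Lemma~\ref{lem:linear} their sum is at most $C\sqrt\theta k$. For the third, H\"older's inequality and $r_\rho\le C\sqrt k$ give $\int_0^1\rho^{-1/2}r_\rho\,d\rho\le C(\int_0^1r_\rho^3\,d\rho)^{1/3}\le C\theta^{1/6}\sqrt k$. Thus
\[
\int_0^{1/2}\left(r_\rho^2+\EE\left\|K_\rho-\frac\Pi{1+\rho}\right\|^2\right)d\rho\le C\theta^{1/6}k .
\]
Since $\EE\|T_\rho\|^2\le C\rho k$, we can choose $0<\alpha\le\theta^{1/12}/2$ with
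\begin{equation}\label{eq:alpha}
\EE\|K_\alpha-\Pi\|^2+\EE\|f_\alpha\|^2\le C\theta^{1/12}k .
\end{equation}

Choose also $\beta\in(\frac12,1)$ with $r_\beta^2\le C\sqrt\theta k$. The vector $N=(B_\beta-B_\alpha)/\sqrt{\beta-\alpha}$ is standard Gaussian and independent of $(X,Y_\alpha)$. The difference $G_\beta-N$ is independent of $X$ and has covariance at most $4\alpha I$. Hence
\[
\EE\left\|f_\beta-\frac{\beta X+\sqrt\beta\,\Pi N}{1+\beta}\right\|^2\le C\theta^{1/12}k .
\]
Let $A=A(Y_\alpha)$ be a symmetric matrix of operator norm at most $1$. Since $f_\beta=\EE[X|Y_\alpha,Y_\beta]$, we have $\EE\ip{X-f_\beta}{Af_\beta}=0$. Substituting the approximation for $f_\beta$ and averaging over $N$ gives
\[
\EE\ip{X}{AX}-\EE\tr(A\Pi^2)=O(\theta^{1/24}k).
\]
Now $\EE[XX^T|Y_\alpha]=K_\alpha+f_\alpha f_\alpha^T$ and $\|\Pi^2-K_\alpha^2\|_1\le\|\Pi-K_\alpha\|(\|\Pi\|+\|K_\alpha\|)$. Taking $A=\mathrm{sign}(K_\alpha-K_\alpha^2)$ and using \eqref{eq:alpha}, we obtain
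\[
\EE\|K_\alpha-K_\alpha^2\|_1\le C\theta^{1/24}k .
\]

Let $\tilde P$ be the spectral projection of $K_\alpha$ for the eigenvalues above $\frac12$. Then $\|K_\alpha-\tilde P\|_1\le2\|K_\alpha-K_\alpha^2\|_1$. Let $P$ project onto $k$ leading eigenvectors of $K_\alpha$. Since $\tr K_\alpha\le k$,
\[
\|P-\tilde P\|_1=|k-\tr\tilde P|\le\|K_\alpha-\tilde P\|_1+(k-\tr K_\alpha).
\]
The last term has mean at most $C\theta^{1/12}k$, by \eqref{eq:energy} and \eqref{eq:alpha}. So $\EE\|\EE[XX^T|Y_\alpha]-P\|_1\le C\theta^{1/24}k$. By Jensen's inequality the same holds when we condition on $P$ alone. Finally, $I(X;P)\le I(X;Y_\alpha)\le\alpha k/2$.
\end{IEEEproof}

\subsection{Reducing the Information Cost}
The cost $\theta^{1/12}k$ is too large for a dispersion result, which needs a cost well below $\theta k$. The next lemma uses \eqref{eq:trial} near $q=1$ to show that there cannot be many essentially different subspaces.

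\begin{lem}\label{lem:boot}
Let $\theta\le\ell\le1$. If there is an $(\ell,\xi)$-good projection, then there is an $\bigl(\ell^{3/2},\,\xi+C(\xi+\ell^{1/4})^{1/2}\bigr)$-good projection.
\end{lem}
\begin{IEEEproof}
Let $P$ be $(\ell,\xi)$-good. Put $\rho=\ell^{3/4}$, $q=1+\rho$ and $\zeta=\xi+\ell^{1/4}$. Let $W=(I+\rho P)^{1/2}G$, with $G$ independent of $(X,P)$.

Given $P$, the vector $W/\sqrt{b(q)}$ is Gaussian with inverse covariance $c(q)(I+\rho(I-P))$. Apply \eqref{eq:aniso2} conditionally on $P$, with $t=1/c(q)$, and average. By \eqref{eq:leak} and \eqref{eq:cexp},
\[
\EE\psi_t\bigl(W/\sqrt{b(q)}\bigr)\ge H(X|P)-\frac{c(q)}{2e}(1+\rho\xi)k
\ge\frac{\rho k}4-C(\ell+\rho^2+\rho\xi)k .
\]
Then \eqref{eq:trial} gives $D(W\|G)\ge\rho^2k/4-C\zeta\rho^2k$. On the other hand,
\begin{equation}\label{eq:split}
D(W\|G)+I(P;W)=\frac k2\bigl(\rho-\log(1+\rho)\bigr)\le\frac{\rho^2k}4 .
\end{equation}
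Hence $I(P;W)\le C\zeta\rho^2k$.

Draw $P'$ from the conditional law of $P$ given $W$, so that $X-P-W-P'$ is a Markov chain. By \eqref{eq:split}, $I(X;P')\le I(P;W)\le\ell^{3/2}k$. It remains to show that $P'$ is close to $P$.

As $P$ and $P'$ are independent given $W$, we have $I(P,P';W)\le2I(P;W)$. The average relative entropy $\bar D$ of $W$ given $(P,P')$, with respect to $N(0,I)$, therefore satisfies
\[
\bar D=D(W\|G)+I(P,P';W)\le\frac{\rho^2k}4+C\zeta\rho^2k .
\]
Let $A=(P+P')/2$ and $w=\rho/q\le\frac12$. Then $0\preceq A\preceq I$, $\tr A=k$ and $\tr A^2=k-\frac14\|P-P'\|^2$. Since $(P',W)$ has the law of $(P,W)$, we also have $\EE\ip W{AW}=(1+\rho)k$. Apply \eqref{eq:var}, given $(P,P')$, to the function $\frac w2\ip x{Ax}$:
\begin{align*}
\bar D&\ge\frac w2(1+\rho)k+\frac12\EE\log\det(I-wA)\\
&\ge\frac{w\rho k}2-\frac{w^2}4\EE\tr A^2-Cw^3k
\ \ge\ \frac{\rho^2k}4+\frac{w^2}{16}\EE\|P-P'\|^2-C\rho^3k .
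\end{align*}
Since $w\ge\rho/2$ and $\rho\le\zeta$, this gives $\EE\|P-P'\|^2\le C\zeta k$. The matrix $P-P'$ has rank at most $2k$, so $\EE\|P-P'\|_1\le C\sqrt\zeta k$. By the Markov property and Jensen's inequality,
\[
\EE\|\EE[XX^T|P']-P'\|_1\le\EE\|\EE[XX^T|P]-P'\|_1\le(\xi+C\sqrt\zeta)k .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:structure}]
Start from Lemma~\ref{lem:first} and apply Lemma~\ref{lem:boot} repeatedly, replacing $\ell$ by $\max\{\ell^{3/2},\theta\}$ each time. Since $(3/2)^7>12$, seven steps reach $\ell=\theta$. An eighth step gives the cost $\theta^{3/2}k$. Initially $\xi+\ell^{1/4}\le C\theta^{1/48}$, and each step at worst halves this exponent. The theorem follows with $\eta=2^{-8}/48$.
\end{IEEEproof}

\section{Asymptotics for Fixed Error Probability}\label{sec:asym}

\subsection{The Dispersion of Lattice Decoding}
Let $\eta$ be as in Theorem~\ref{thm:structure}, and let $C_L$ and $V_L$ be as in \eqref{eq:CV}.

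\begin{theorem}\label{thm:disp}
Fix $S>0$ and $\eps\in(0,1)$. Then
\[
\log M^*(n,nS,\eps)=nC_L(S)-\sqrt{nV_L(S)}\,Q^{-1}(\eps)+
\begin{cases}O(n^{1/2-\eta/8}),&S\le e,\\ O(1),&S>e,\end{cases}
\]
where the implied constants depend on $S$ and $\eps$.
\end{theorem}

The case $S\le e$ is the special case $E=nS$ of the following uniform statement.

\begin{theorem}\label{thm:energy}
There are absolute constants $C,\theta_0>0$ with the following property. Let $a=Q^{-1}(\eps)$, and suppose that $\theta\triangleq(1+|a|)/\sqrt E\le\theta_0$. Then for every $n$,
\begin{equation}\label{eq:conv}
\log M^*(n,E,\eps)\le\frac E{2e}-\sqrt{\frac E{2e}}\,a+CE\theta^{1+\eta/4},
\end{equation}
and for every $n\ge E/e$,
\begin{equation}\label{eq:ach}
\log M^*(n,E,\eps)\ge\frac E{2e}-\sqrt{\frac E{2e}}\,a-CE\theta^{3/2}.
\end{equation}
\end{theorem}

Notes:
\begin{itemize}
\item The first-order term shows that, for the unscaled decoder, Loeliger's conjecture holds exactly when $S\ge e$.
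\item Solving \eqref{eq:conv} and \eqref{eq:ach} for $E$ gives \eqref{eq:minenergy}.
\item Fix $S\le e$ and let $\eps=e^{-n\beta}$ with $\beta>0$ small. By Theorem~\ref{thm:energy}, every limit point of the best rate is $C_L-\sqrt{2V_L\beta}\,(1+O(\beta^{\eta/8}))$, with a constant depending on $S$. So the error exponent behaves as $(C_L-R)^2/2V_L$ as the rate $R$ increases to $C_L$. This is the relation between dispersion and exponent discussed in \cite{IZF,PPV}.
\item In \eqref{eq:IZF}, lattices are as good as arbitrary infinite constellations. Here they are not. Repeating an optimal AWGN code periodically, with a large period, gives an infinite constellation whose closest-point decoder attains $\frac12\log(1+S)$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:energy}}
We take $\theta_0$ small, so $E$ is large. Note that $(1+|a|)^2=E\theta^2$ and $E\theta^{3/2}\ge E^{1/4}$. Let $\omega=(8\pi E)^{-1/2}e^{-(1+|a|)^2/2}$. Then
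\begin{equation}\label{eq:omega}
|Q(a\pm E^{-1/2})-Q(a)|\ge2\omega,\qquad\log(1/\omega)=O(E\theta^{3/2}).
\end{equation}

\begin{IEEEproof}[Proof of the direct part]
Let $k=\lfloor E/e\rfloor$ and $r^2=\kappa_k(a+E^{-1/2})$. Apply Theorem~\ref{thm:typ} with $\gamma V_kr^k=\omega$, and pad the lattice to dimension $n$ at a cost of at most $\omega$. By \eqref{eq:omega} the error probability is at most $\eps$. Some translate has $M\ge\omega(ek/r^2)^{k/2}$ points of squared norm at most $ek\le E$. Thus
\[
\log M\ge\log\omega+\frac k2-\frac{r^2-k}2,
\]
and \eqref{eq:ach} follows from \eqref{eq:quantile}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the converse part]
\emph{Step 1: reduction.} Take an $(n,E,\eps)$ constellation of size $M$ in $\Lambda+u$. By Markov's inequality, at least $M/(E+1)$ of its points have squared norm at most $E+1$. Keep only these.

Let $\Delta^2=8\log(1/\omega)$, and replace each codeword $x$ by $(x,\Delta)$. The new codewords belong to the lattice generated by $\Lambda\times\{0\}$ and $(u,\Delta)$. This lattice has the fundamental domain $\Vor\times[-\Delta/2,\Delta/2)$, so its error probability is at most $\eps+\omega$. Pad it to dimension at least $2E$, at a further cost of at most $\omega$.

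By \eqref{eq:omega}, these steps change $\log M$ and $E$ by $O(E\theta^{3/2})$ and replace $a$ by $a-E^{-1/2}$. The changes are absorbed in the remainder of \eqref{eq:conv}. So we may assume that the codewords lie in $\Lambda$, that each has squared norm at most $E$, and that $n\ge E$. We may also assume $\log M\ge E/2e-E\theta$, since otherwise \eqref{eq:conv} holds. Let $X$ be a uniformly chosen codeword.

\emph{Step 2: the subspace.} Let $s=b(1-\theta)=e+O(\theta)$ and $k=\lceil E/s\rceil=E/e+O(E\theta)$. By \eqref{eq:theta},
\[
F_s(1)\le\frac1\theta\log\frac1{\Phi(a)}\le\frac{C(1+|a|)^2}\theta=CE\theta .
\]
Hence $\Lambda/\sqrt s$ and $X/\sqrt s$ satisfy the hypotheses of Theorem~\ref{thm:structure}, with $C\theta$ in place of $\theta$. By that theorem and \eqref{eq:leak}, there is a random projection $P$ of rank $k$ with
\begin{equation}\label{eq:P}
I(X;P)\le CE\theta^{3/2},\qquad\EE\|X-PX\|^2\le CE\theta^\eta .
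\end{equation}

\emph{Step 3: increasing the noise on the subspace.} Let $\rho=\theta^{1-\eta/2}$ and $q=1-\rho$. Fix a value of $P$, and let $W\sim N(0,\Sigma)$ with $\Sigma=P/q+(I-P)$. The likelihood ratio of $W$ to $G$ at $x$ is increasing in $\|Px\|$, and $\Pr\{G\in\Vor\}\ge\Phi(a)$. The Neyman--Pearson lemma gives
\[
\Pr\{W\in\Vor\}\ge\Pr\{\|PW\|^2\le\kappa_k(a)\}=\Pr\{\chi_k^2\le q\kappa_k(a)\}.
\]
By \eqref{eq:quantile}, $q\kappa_k(a)=k-\rho k+\sqrt{2k}\,a+O(\rho^2k)$. By \eqref{eq:quantile} again, the last probability is at least $Q(z)$ for some
\[
z=\rho\sqrt{k/2}-a+O(\rho^2\sqrt k),\qquad 1\le z\le C(1+|a|)\theta^{-\eta/2}.
\]
For $z\ge1$ we have $-\log Q(z)\le z^2/2+C\sqrt z$. Therefore
\begin{align}
\frac1\rho\log\frac1{\Pr\{W\in\Vor\}}
&\le\frac{\rho k}4-a\sqrt{\frac k2}+C\left(\rho^2k+\frac{a^2+\sqrt z}\rho\right)\nonumber\\
&\le\frac{\rho E}{4e}-a\sqrt{\frac E{2e}}+CE\theta^{1+\eta/4}.\label{eq:np}
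\end{align}

\emph{Step 4: counting.} We have $\Sigma^{-1}=qI+\rho(I-P)$. By \eqref{eq:P} and \eqref{eq:cexp},
\begin{equation}\label{eq:quad}
\frac{\EE\ip X{\Sigma^{-1}X}}{2b(q)}\le\frac E{2c(q)}+C\rho E\theta^\eta\le\frac E{2e}-\frac{\rho E}{4e}+CE\theta^{1+\eta/2}.
\end{equation}
Apply \eqref{eq:aniso1} conditionally on $P$ and average. This bounds $H(X|P)$ by the sum of the right sides of \eqref{eq:np} and \eqref{eq:quad}, in which the terms $\rho E/4e$ cancel. Since $\log M=H(X|P)+I(X;P)$, \eqref{eq:conv} follows from \eqref{eq:P}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:disp} for $S>e$}
In this subsection and in Appendix~\ref{app:high}, constants may depend on $S$, $s$ and $\eps$. The quantity $p_s(0)$ is a local density of the lattice, and it tends to $\gamma$ as $s\to\infty$. For $s>e$ it obeys the same upper bound as $\gamma$ does in \eqref{eq:IZF}.

\begin{lem}\label{lem:local}
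Fix $s>e$ and $\eps\in(0,1)$. If $P_e(\Lambda)\le\eps$, then for large $n$,
\[
\log p_s(0)\le-\frac n2\log(2\pi e)-\sqrt{\frac n2}\,Q^{-1}(\eps)+\frac12\log n+C .
\]
\end{lem}

\begin{lem}\label{lem:count}
Fix $0<s<S$. For every $u\in\R^n$ and $y\in\R$, the number of $x\in\Lambda+u$ with $\|x\|^2\le2Sy$ is at most $M_0e^y$, where $M_0=C(2\pi S)^{n/2}p_s(0)/\sqrt n$.
\end{lem}

Both lemmas are proved in Appendix~\ref{app:high}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:disp} for $S>e$]
The direct part is \eqref{eq:sharing} with $k=n$. For the converse, fix $s\in(e,S)$ and list the codewords $x_1,\dots,x_M$ by increasing norm. Lemma~\ref{lem:count} gives $\|x_j\|^2/2S\ge\log(j/M_0)$. Averaging over $j$ and using $M!\ge(M/e)^M$, we get $\log M\le n/2+1+\log M_0$. Lemma~\ref{lem:local} completes the proof.
\end{IEEEproof}

\subsection{Unused Dimensions Are Necessary}
\begin{cor}\label{cor:affine}
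Fix $0<S<e$ and $\eps\in(0,1)$. Consider a sequence of $(n,nS,\eps)$ constellations whose sizes satisfy $\log M\ge nS/2e-O(\sqrt n)$. Then each has at least $Me^{-O(n/\log^2n)}$ points in an affine subspace of dimension at most
\[
\frac{nS}e+O\left(\frac{n\log\log n}{\log n}\right).
\]
The constants depend on $S$, $\eps$ and the constant in the hypothesis.
\end{cor}
\begin{IEEEproof}
Carry out Steps 1 and 2 of the converse above, now with $\theta$ of order $n^{-1/2}$. The reduction preserves the affine dimension of any set of codewords, and the ambient dimension stays $O(n)$. We obtain $P$ of rank $k=nS/e+O(\sqrt n)$, with $I(X;P)=O(n^{1/4})$ and $\EE\|X-PX\|^2=O(n^{1-\eta/2})$. Let
\[
A=(\log n)^{-2}P+n^{\eta/8}(I-P),
\]
so that $\EE\|AX\|^2=O(n/\log^4n)$.

For each value of $P$, let $\Lambda_1$ be a sublattice of $\Lambda$ that minimizes $\det(A\Lambda_1)$, where the zero lattice has determinant $1$. It is primitive. By minimality, every sublattice of the projection of $A\Lambda$ orthogonally to $A\Lambda_1$ has determinant at least $1$. Theorem~\ref{thm:RM} and \eqref{eq:var} give
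\[
H(X\bmod\Lambda_1\,|\,P)\le\log\tfrac32+O(\log^2n)\,\EE\|AX\|^2=O(n/\log^2n).
\]
So $H(X\,|\,P,X\bmod\Lambda_1)\ge\log M-O(n/\log^2n)$. For some value of $P$, one coset of $\Lambda_1$ therefore contains the stated number of codewords.

It remains to bound the rank $r$ of $\Lambda_1$. Poisson summation on $\Lambda_1$ gives $(4\pi)^{r/2}/\det\Lambda_1\le\Theta(2)$. By \eqref{eq:theta} with $q=\frac12$, $\Theta(2)=O(1)$, so $\det\Lambda_1$ is bounded below by a positive constant. If $r>k$, the $r$ smallest singular values of $A$ give
\[
1\ge\det(A\Lambda_1)\ge(\log n)^{-2k}\,n^{\eta(r-k)/8}\det\Lambda_1 .
\]
Hence $r-k=O(n\log\log n/\log n)$.
\end{IEEEproof}

\section{Summary}\label{sec:summary}
We determined the dispersion of finite lattice constellations under unscaled lattice decoding at every SNR. Above $S=e$, the count obtained from the density \eqref{eq:IZF} is optimal up to a constant factor. Below $S=e$, a nearly optimal constellation concentrates near subspaces of dimension about $nS/e$, and the dispersion drops from $\frac12$ to $\frac S{2e}$.

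Several questions remain. We did not find the third-order term for $S\le e$, and the exponent $\eta$ produced by our proof is very small. For $S\le e$ we determined the error exponent only to leading order near $C_L$. Receivers that scale the channel output are not covered.

\appendices

\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}
We represent a vector field by a Stein kernel obtained from a Poincar\'e inequality, as in \cite{CFP}, and integrate the resulting Fisher information bound along the heat flow, as in \cite{LNP}. The lattice enters through a reflection symmetry.

By scaling we may take $t=1$. Write $p=p_1$, $\phi=\phi_1$ and $m=-\nabla\log p$. The weights $\phi(x+\lambda)/p(x)$ define a law on the coset $x+\Lambda$ with mean $m(x)$ and covariance $I-\nabla m(x)$. Thus $m$ is smooth, periodic and odd, and $\nabla m\preceq I$.

In this appendix $X$ has the density $\nu=\phi\,p^{q-1}/\int_\Vor p^q$ on $\R^n$, and vector fields are evaluated at $X$. Then $X\bmod\Lambda$ has density $\pi_q$, and $\EE[X|X\bmod\Lambda]=m$. With $w(x)=x-m(x)$ we have $-\nabla\log\nu=w+qm$. Call a smooth vector field \emph{admissible} if its Jacobian is bounded. For admissible $v$,
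\begin{equation}\label{eq:ibp}
\EE\dv v=\EE\ip{w+qm}{v}.
\end{equation}
The definition of $d$, the conditional mean, and \eqref{eq:ibp} with $v(x)=x$ give, in turn,
\begin{equation}\label{eq:moments}
\EE\|m\|^2=d/q,\qquad\EE\ip wm=0,\qquad\EE\|w\|^2=n-d .
\end{equation}
Since $\nu/\phi=\pi_q/p$,
\[
D(\pi_q\|p)=D(\nu\|\phi)=-h(X)+\frac n2\log2\pi+\frac12\left(n-d+\frac dq\right).
\]
It therefore suffices to prove
\begin{equation}\label{eq:goal}
h(X)\ge\frac n2\log(2\pi e)-\frac d2\log q .
\end{equation}

\emph{Reflection.} Expanding one factor of $p$ writes $\nu$ as a mixture of the densities
\[
\nu_\lambda(x)\propto\phi(x)\phi(x-\lambda)p(x)^{q-2},\qquad\lambda\in\Lambda .
\]
The map $x\mapsto\lambda-x$ preserves $\nu_\lambda$ and changes the sign of $m$. So $m$ has mean zero under each $\nu_\lambda$. Since $q\le2$,
\[
-\nabla^2\log\nu_\lambda=2I-(2-q)\nabla m\succeq qI .
\]
By the Brascamp--Lieb inequality \cite{BL}, each $\nu_\lambda$ satisfies $\mathrm{Var}f\le q^{-1}\EE\|\nabla f\|^2$. Apply this to the coordinates of an admissible $v$, and use Cauchy--Schwarz within each component and then over $\lambda$. By \eqref{eq:moments},
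\[
|\EE\ip{qm}{v}|\le\sqrt d\,\bigl(\EE\|\nabla v\|^2\bigr)^{1/2}.
\]
The Riesz representation theorem now gives a matrix field $B$ with $\EE\|B\|^2\le d$ such that $\EE\ip{qm}{v}=\EE\ip B{\nabla v}$ for all admissible $v$. Taking $v(x)=x$ gives $\EE\tr B=d$. By \eqref{eq:ibp}, $\EE\ip wv=\EE\ip{I-B}{\nabla v}$.

\emph{Fisher information.} Let $\tau>0$, $\alpha=1/(1+\tau)$ and $\beta=1/(1+q\tau)$. For admissible $v$,
\[
\EE\dv v=\EE\ip{\alpha w+\beta qm}{v}+\EE\ip{(1-\alpha)I+(\alpha-\beta)B}{\nabla v}.
\]
Here
\begin{align*}
\EE\|\alpha w+\beta qm\|^2&=\alpha^2(n-d)+\beta^2qd,\\
\EE\|(1-\alpha)I+(\alpha-\beta)B\|^2&\le(1-\alpha)^2(n-d)+(1-\beta)^2d .
\end{align*}
Cauchy--Schwarz gives
\begin{equation}\label{eq:div}
(\EE\dv v)^2\le J^*\left(\EE\|v\|^2+\tau\EE\|\nabla v\|^2\right),\qquad J^*\triangleq\frac{n-d}{1+\tau}+\frac{qd}{1+q\tau}.
\end{equation}

Let $J$ be the Fisher information of $X+\sqrt\tau G$, and let $\varrho$ be minus the gradient of its log-density. That density is $\phi_{1+\tau}$ times a smooth positive periodic function. So $\varrho$ is admissible, and so is $v(x)=\EE\varrho(x+\sqrt\tau G)$. Integration by parts gives $J=\EE\dv\varrho(X+\sqrt\tau G)=\EE\dv v$.

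For fixed $x$, the Hermite components of degrees $0$ and $1$ of $\varrho(x+\sqrt\tau G)$ are $v(x)$ and $\sqrt\tau\,\nabla v(x)G$. Bessel's inequality gives $\EE\|v\|^2+\tau\EE\|\nabla v\|^2\le J$. By \eqref{eq:div}, $J\le J^*$.

Finally, de Bruijn's identity gives, for every $T>0$,
\[
\frac n2\log(2\pi eT)\le h(X+\sqrt TG)\le h(X)+\frac{n-d}2\log(1+T)+\frac d2\log(1+qT).
\]
Letting $T\to\infty$ proves \eqref{eq:goal}. \hfill$\blacksquare$

\section{Proofs of the High-SNR Lemmas}\label{app:high}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:local}]
Since $s>e$, we can fix $q<1$ and $t>1$ with $s=c(q)t$. By Theorem~\ref{thm:mono} and the identity $\Theta(s)=(2\pi s)^{n/2}p_s(0)$,
\begin{equation}\label{eq:Lq}
\int_\Vor p_t^q\le p_s(0)^{-(1-q)} .
\end{equation}
For $r>0$ let $A_r=\{x\in\Vor:r\le\|x\|^2<r+1\}$ and $\varphi(r)=(2\pi)^{-n/2}e^{-r/2}$. Define
\[
g_r(y)=\int_{A_r}\phi_1(x)\,p_{t-1}(y-x)\,dx .
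\]
Then $\int_\Vor g_r=\Pr\{G\in A_r\}$, and $g_r\le\varphi(r)$ because $A_r\subset\Vor$.

Let $G'$ be an independent copy of $G$. Given $G+\sqrt{t-1}\,G'=y$, the vector $G$ has law $N(y/t,(1-1/t)I)$. So $\|G\|^2$ is a $(1-1/t)\chi^2_{n-1}$ variable plus an independent one, and its density is at most $C/\sqrt n$. This means that
\[
\int_{A_r}\phi_1(x)\phi_{t-1}(y-x)\,dx\le\frac C{\sqrt n}\phi_t(y).
\]
Summing over a coset gives $g_r\le Cp_t/\sqrt n$. Write $g_r=g_r^{1-q}g_r^q$, and use the two bounds on $g_r$ together with \eqref{eq:Lq}:
\[
\Pr\{G\in A_r\}\le Cn^{-q/2}\left(\frac{\varphi(r)}{p_s(0)}\right)^{1-q}.
\]
Let $a=Q^{-1}(\eps)$ and $r_0=\kappa_n(a-n^{-1/2})$, and sum over $r=r_0,r_0+1,\dots$. The right sides form a geometric series. The left sides add up to
\[
\Pr\{G\in\Vor,\ \|G\|^2\ge r_0\}\ge\Phi(a)-\Phi(a-n^{-1/2})\ge\frac1{C\sqrt n}.
\]
Hence $p_s(0)\le C\sqrt n\,\varphi(r_0)$, and \eqref{eq:quantile} completes the proof.
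\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:count}]
Let $\tau_0=\sqrt{S/s-1}$, and let $z=(1-i\tau)/S$ with $|\tau|\le\tau_0$. Then $\mathrm{Re}(1/z)\ge s$. Poisson summation over the dual lattice $\Lambda^*$ gives
\[
\left|\sum_{x\in\Lambda+u}e^{-z\|x\|^2/2}\right|
\le\gamma\left|\frac{2\pi}z\right|^{n/2}\sum_{\xi\in\Lambda^*}e^{-2\pi^2s\|\xi\|^2}
=\frac{(2\pi S)^{n/2}p_s(0)}{(1+\tau^2)^{n/4}} .
\]
The Fej\'er kernel $\mathsf K(y)=\int_{-\tau_0}^{\tau_0}(1-|\tau|/\tau_0)e^{i\tau y}d\tau$ is nonnegative, and it is at least $\tau_0/2$ for $|y|\le1/\tau_0$. Also $\int_{-\tau_0}^{\tau_0}(1+\tau^2)^{-n/4}d\tau\le C/\sqrt n$. Therefore, for every $y$,
\[
\sum_{x\in\Lambda+u}e^{-\|x\|^2/2S}\,\mathsf K\!\left(\frac{\|x\|^2}{2S}-y\right)\le\frac{C(2\pi S)^{n/2}p_s(0)}{\sqrt n}.
\]
So at most $Ce^y(2\pi S)^{n/2}p_s(0)/\sqrt n$ points have $\|x\|^2/2S\in(y-1/\tau_0,y]$. Summing this bound over $y,\ y-1/\tau_0,\ y-2/\tau_0,\dots$ proves the lemma.
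\end{IEEEproof}

\end{document}
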